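# A Short Proof of the Weighted Sampling Theorem for Online Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharyya, George John, Sen and Yadati showed that Randomized Weighted Majority over a Markov equivalence class competes with the best causal graph on any stream of interventions, and that it runs in polynomial time for bounded indegree. We give a shorter proof of both statements. The main step is a recurrence that deletes one vertex and splits what remains into connected components. A shortest-path argument proves it, and no minimal separators, maximum label search or prefix-free permutations are needed. For $n$ vertices, $m$ edges and undirected cliques of size at most $\omega$, we compute the partition function in time $O(\omega 2^{\omega}n^2)$ and then draw each exact sample in time $O(n+m)$. The only result used without proof is the standard description of a CPDAG as a chain graph.

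## 1 Introduction

Observations determine a causal directed acyclic graph (DAG) at best up to Markov equivalence [Verma and Pearl, 1990]. The equivalence class is represented by a completed partially directed acyclic graph (CPDAG), and interventions are needed to choose among its members. There can be exponentially many members, so a learner cannot keep a separate score for each.

**The Online Setting.** Bhattacharyya, George John, Sen and Yadati [2026], henceforth BGSY, study a learner that names a DAG before each interventional sample arrives. Their main result has a statistical half and a computational half. Randomized Weighted Majority (RWM) comes within $\varepsilon$ of the best DAG of indegree at most $d$, in average Kullback–Leibler (KL) divergence, after $\widetilde O(n^3d/\varepsilon^2)$ rounds (their Theorem 2.1). Moreover, its distribution over DAGs can be normalized and sampled exactly and efficiently (their Theorems 3.1 and 3.2).

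The computational half is the harder one. BGSY obtain it by adding weights to the clique-picking method of Wienöbst et al. [2023], which was built to avoid exponential dependence on the clique size. With arbitrary weights that dependence is unavoidable: on a complete graph with $\omega$ vertices, the answer depends on $\omega2^{\omega-1}$ separate local weights. We can therefore afford to visit every clique, and an elementary recursion then suffices.

### 1.1 Main Contributions

1. **One recurrence for counting and sampling.** Equation (6) replaces both the clique-picking recursion of BGSY and the subset dynamic program nested inside it. It also improves both of their running times.
2. **A direct proof of the online guarantee.** We apply the classical exponential-weights calculation once. Mixing with the uniform distribution replaces clipping, bucketing and the decomposition of KL divergence over a network.
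3. **The batch consequences.** The guarantees for seen and unseen interventions follow in a few lines each.

### 1.2 Contrast with Earlier Approaches

The BGSY sampler rests on several structural results from Wienöbst et al. [2023]:

- Each orientation has a canonical initial set, which is a maximal clique or a minimal separator.
- Maximum label search finds exactly the edges that this set forces.
- The remaining undirected components can be oriented independently.
- Only $O(n)$ distinct components occur during the recursion.

Our proof needs none of these. Their place is taken by Lemma D.1 and a count of cliques.

The closest earlier idea is the *root picking* of He et al. [2015], who classify orientations by their unique source vertex. They compute the edges forced by that source, show that the result is a chain graph with chordal components, and recurse on those components. Ghassami et al. [2019] carry this out on a clique tree, memoize subtrees that lie behind a directed cut, and sample by drawing roots. Talvitie and Koivisto [2019] bound memoized root picking by $O(2^nn^4)$ and give a separate $O(\omega!\,2^\omega\omega^2n)$ clique-tree algorithm. These results concern unweighted counting. Bhattacharyya et al. [2025] use clique trees to implement RWM over weighted acyclic orientations of a chordal graph.

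We borrow the branching on the source, but *never compute the forced edges*. Each subproblem is then a component left after deleting a clique, which makes both correctness and running time easy to check. Subproblems of this shape are familiar from treewidth algorithms [Arnborg et al., 1987], and deleting a vertex and recursing on components is how elimination trees are defined [see Cardinal et al., 2021]. We are not aware of an earlier use of (6) for Markov equivalence classes.

We claim no new technique in the statistical half. The potential argument is that of Littlestone and Warmuth [1994] and Freund and Schapire [1997], and uniform smoothing is standard.

## 2 Technical Overview

### 2.1 The Online Problem

There are $n$ variables with values in $[k]$, where $k\ge2$. An intervention $I$ fixes the values of some of them, and we write $i\notin I$ if variable $i$ is left free. The true law under $I$ is $P^*_{\mathrm{do}(I)}$, and the observational law is $P^*$.

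The learner has a nonempty class $\mathcal C$ of DAGs on $[n]$ and a table of conditional distributions $\widehat P(x_i\mid x_R)$ whose entries are all at least some $\tau>0$. On the assignments $x$ that agree with $I$, a DAG $D$ predicts the distribution

$$\widehat P_{D,I}(x)=\prod_{i\notin I}\widehat P\big(x_i\mid x_{\mathsf{Pa}_D(i)}\big),\qquad\text{with error}\qquad \mathrm{err}_I(D)=d_{\mathrm{KL}}\big(P^*_{\mathrm{do}(I)}\,\big\|\,\widehat P_{D,I}\big).$$

Put $L=n\ln(1/\tau)$. Both $-\ln\widehat P_{D,I}(x)$ and $\mathrm{err}_I(D)$ lie in $[0,L]$.

> **Algorithm 1: RWM with learning rate $\eta$** (as in BGSY)
>
> Start with $W_1(D)=1$ for all $D\in\mathcal C$. For $t=1,\dots,T$:
> 1. Draw $D_t$ from the distribution $\nu_t\propto W_t$ on $\mathcal C$.
> 2. Receive an intervention $I_t$ and a fresh sample $x^{(t)}\sim P^*_{\mathrm{do}(I_t)}$.
> 3. Set $W_{t+1}(D)=W_t(D)\,\widehat P_{D,I_t}(x^{(t)})^{\eta}$.

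The intervention $I_t$ may depend on all earlier rounds, but not on the draw $D_t$. Expectations cover all randomness, including the learner's.

**The choice of table.** Our theorem holds for every table as above, including that of BGSY, which has $\tau=\varepsilon/(4nk^2)$. A simpler choice is

$$\widehat P(x_i\mid x_R)=(1-\alpha)P^*(x_i\mid x_R)+\frac{\alpha}{k},\qquad \alpha=\frac{\delta}{n+\delta},\tag{1}$$

for any $\delta>0$, with conditionals on null events chosen arbitrarily. Here $\tau=\alpha/k$. Let $P^*_{D,I}$ be the prediction made with the unsmoothed conditionals. Since $(1-\alpha)^{n}\ge e^{-\delta}$, we have $\widehat P_{D,I}\ge e^{-\delta}P^*_{D,I}$ pointwise, and so

$$\mathrm{err}_I(D)\le d_{\mathrm{KL}}\big(P^*_{\mathrm{do}(I)}\,\big\|\,P^*_{D,I}\big)+\delta.\tag{2}$$

In particular, the true DAG $G^*$ has $\mathrm{err}_I(G^*)\le\delta$, provided every parent configuration of a free variable that can occur under $I$ can also occur under $P^*$.

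### 2.2 The Main Theorem

For a CPDAG $C$, let $\mathsf{EXT}(C)$ be its equivalence class, and let $\mathsf{EXT}_d(C)$ consist of the members with indegree at most $d$. As in BGSY, running times count operations on real numbers at unit cost.

**Theorem 2.1.** *Let $\varepsilon>0$, and run Algorithm 1 with $\eta=\varepsilon/L^2$ for $T\ge 2L^2\ln|\mathcal C|/\varepsilon^2$ rounds.*

*(a) For every $D\in\mathcal C$,*

$$\mathbb E\,\frac1T\sum_{t=1}^T\big(\mathrm{err}_{I_t}(D_t)-\mathrm{err}_{I_t}(D)\big)\le\varepsilon.\tag{3}$$

*In particular, for any fixed sequence $I_1,\dots,I_T$ with relative frequencies $\mu$,*

$$\mathbb E\,\frac1T\sum_{t=1}^T\mathrm{err}_{I_t}(D_t)\le\min_{D\in\mathcal C}\sum_I\mu(I)\,\mathrm{err}_I(D)+\varepsilon.\tag{4}$$

*(b) If $\mathcal C=\mathsf{EXT}_d(C)$, each round can be carried out exactly in time $O((d+1)2^dn^2)$.*

A vertex has at most $n^d$ possible parent sets of size at most $d$. Hence any class of indegree at most $d$ has $\ln|\mathcal C|\le dn\ln n$, and it suffices to take

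$$T\ge \frac{2n^3d\,\ln n\,\ln^2(1/\tau)}{\varepsilon^2}.$$

This is the $\widetilde O(n^3d/\varepsilon^2)$ horizon of BGSY, and (4) is their conclusion. The CPDAG need not be the true one.

As in their proof, the benchmark class is the class on which RWM runs. If it contains $G^*$ and $\mathrm{err}_{I_t}(G^*)\le\delta$ for all $t$, then the left side of (4) is at most $\varepsilon+\delta$, so the learner also competes with DAGs outside $\mathcal C$.

### 2.3 From Online to Batch Guarantees

Now let the $I_t$ be drawn independently from a distribution $\mu$ on finitely many interventions. Write $F(D)=\sum_I\mu(I)\,\mathrm{err}_I(D)$, and let $\sigma$ be an independent uniform element of $[T]$. The following is Theorem 2.2 of BGSY.

**Corollary 2.2.** *With the parameters of Theorem 2.1, $\;\mathbb E\,F(D_\sigma)\le\min_{D\in\mathcal C}F(D)+\varepsilon$.*

### 2.4 Unseen Interventions

Suppose that $G^*\in\mathcal C$. Let $\mathcal V$ be a set of interventions, each with probability at least $\mu_{\min}>0$, such that every other $D\in\mathcal C$ has $\mathrm{err}_I(D)\ge\Delta>0$ for some $I\in\mathcal V$. This is the margin assumption that BGSY place on a verifying set.

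**Corollary 2.3.** *Let $I'$ be any intervention. Suppose that $\mathrm{err}_I(G^*)\le\frac12\min\{\varepsilon,\mu_{\min}\Delta\}$ for $I=I'$ and for all $I$ in the support of $\mu$. Then, for a suitable $\eta$ and any $T\ge32L^4\ln|\mathcal C|/(\varepsilon\mu_{\min}\Delta)^2$, we have $\mathbb E\,\mathrm{err}_{I'}(D_\sigma)\le\varepsilon$.*

This corresponds to Theorem 2.3 of BGSY, whose proof takes the training error of $G^*$ to be zero. Smoothing generally makes that error positive, so we state the required accuracy as a hypothesis. Inequality (2) controls it.

**Organization of the paper.** Section 3 gives the recurrence and the algorithms, and Section 4 concludes. Appendices A, B and D contain the whole proof of Theorem 2.1. Appendix C proves the corollaries.

## 3 Weighted counting and sampling by vertex deletion

Let $C$ be a CPDAG with $n$ vertices and $m$ edges. Let $G$ be the graph on $[n]$ formed by its undirected edges, and let $\mathsf{Pa}_C(v)$ be the set of parents of $v$ along directed edges. Write $\omega$ for the largest clique size of $G$, so that $\omega\le\mathrm{tw}(G)+1$.

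**Weights.** Given an oracle for local weights $\phi_v(R)\ge0$, put

$$W(D)=\prod_v\phi_v(\mathsf{Pa}_D(v)),\qquad Z(C)=\sum_{D\in\mathsf{EXT}_d(C)}W(D).$$

To absorb the directed edges and the indegree bound, define $\psi_v(R)=\phi_v(R\cup\mathsf{Pa}_C(v))$ if $|R\cup\mathsf{Pa}_C(v)|\le d$, and $\psi_v(R)=0$ otherwise.

**Blocks and Roots.** For $A\subseteq[n]$, let $N(A)$ be the set of vertices outside $A$ that have a $G$-neighbor in $A$. Let $\mathrm{comp}(A)$ be the family of vertex sets of the connected components of $G[A]$. A *block* is a nonempty set $A$ such that $G[A]$ is connected and $N(A)$ is a clique, possibly empty. A *root* of $A$ is a vertex of $A$ adjacent to every vertex of $N(A)$.

We will show that

$$Z(C)=\prod_{A\in\mathrm{comp}([n])}z(A),\tag{5}$$

where $z$ is determined on blocks by

$$\boxed{\,z(A)=\sum_{v\text{ a root of }A}\ \psi_v\big(N(A)\big)\prod_{B\in\mathrm{comp}(A\setminus\{v\})}z(B).\,}\tag{6}$$

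Write $z(A,v)$ for the summand indexed by $v$. On a complete graph, (6) is the familiar subset recursion [Held and Karp, 1962, Koivisto and Sood, 2004].

**Theorem 3.1 (Counting).** *Algorithm 2 computes $Z(C)$ in time $O(\omega2^\omega n^2)$.*

> **Algorithm 2: Count**
> 1. List all pairs $(A,v)$ of a block and one of its roots.
> 2. Evaluate (6) in order of increasing $|A|$, storing every summand.
> 3. Return the product (5).

The list is short because $(A,v)$ is determined by $v$ and the clique $N(A)\cup\{v\}$.

**Theorem 3.2 (Sampling).** *Suppose that $Z(C)>0$ and Algorithm 2 has been run. Calling Algorithm 3 on each component of $G$ takes total time $O(n+m)$ and produces each $D\in\mathsf{EXT}_d(C)$ with probability $W(D)/Z(C)$.*

> **Algorithm 3: Sample$(A)$**
> 1. Choose a root $v$ of $A$ with probability $z(A,v)/z(A)$.
> 2. Give $v$ the parent set $N(A)\cup\mathsf{Pa}_C(v)$.
> 3. Call Sample$(B)$ independently for each $B\in\mathrm{comp}(A\setminus\{v\})$.

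The corresponding bounds in BGSY are $\widetilde O(n^2m+n^22^{\mathrm{tw}})$ for counting and $\widetilde O(n^2(m+2^d))$ for sampling.

## 4 Conclusion and Open Questions

Efficient online causal discovery follows from the exponential-weights inequality and one graph-theoretic fact: a block has a unique source in each admissible orientation, and that source is adjacent to the whole boundary of the block. Two questions remain.

- **Linear time.** Recurrence (6) has only $O(\omega2^\omega n)$ summands. Can an equally simple algorithm evaluate them all in time $2^\omega\,\mathrm{poly}(\omega)\,n$?
- **Large cliques.** Clique picking remains the better method for constant weights and large $\omega$. Which statistically useful weights also allow time polynomial in $\omega$?

# Appendix

## A Preliminaries on CPDAGs

A *v-structure* is an induced subgraph $a\to b\leftarrow c$. The nonempty class $\mathsf{EXT}(C)$ consists of the DAGs obtained from $C$ by orienting $G$ without creating a new v-structure. We use the following part of the classical description of CPDAGs.

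**Fact A.1** ([Andersson et al., 1997, Theorem 4.1]). *(i) A CPDAG is a chain graph: it has no cycle that contains a directed edge and traverses all its directed edges forwards. (ii) It has no induced subgraph $a\to b-c$.*

This fact serves only to remove the directed edges from the problem, by the following standard reduction. An *acyclic moral orientation* (AMO) of $G$ is an acyclic orientation in which every parent set is a clique of $G$.

**Observation A.2.** *An orientation of $G$ yields a member of $\mathsf{EXT}(C)$ if and only if it is an AMO.*

*Proof.* By (i), any directed cycle that is created uses only edges of $G$. By (ii), so does any new v-structure. Finally, two vertices with a common $G$-neighbor cannot be joined by a directed edge of $C$, by (i). They are therefore adjacent in $C$ exactly when they are adjacent in $G$. ∎

## B The Online Guarantee

*Proof of Theorem 2.1(a).* Put $\ell_t(D)=-\ln\widehat P_{D,I_t}(x^{(t)})\in[0,L]$, and let $\bar\ell_t=\sum_D\nu_t(D)\ell_t(D)$ and $S_t=\sum_DW_t(D)$. The inequalities $\ln y\le y-1$ and $e^{-u}\le1-u+u^2/2$ for $u\ge0$ give

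$$\ln\frac{S_{t+1}}{S_t}=\ln\sum_D\nu_t(D)e^{-\eta\ell_t(D)}\le-\eta\bar\ell_t+\frac{\eta^2L^2}{2}.$$

Fix $D\in\mathcal C$ and sum over $t$. Since $S_1=|\mathcal C|$ and $S_{T+1}\ge e^{-\eta\sum_t\ell_t(D)}$,

$$\frac1T\sum_{t=1}^T\big(\bar\ell_t-\ell_t(D)\big)\le\frac{\ln|\mathcal C|}{\eta T}+\frac{\eta L^2}{2}\le\varepsilon.$$

Condition on the rounds before $t$ and on $I_t$. Then $\nu_t$ is fixed and $D_t$ has law $\nu_t$. For each DAG $D'$, the mean of $\ell_t(D')$ is $\mathrm{err}_{I_t}(D')$ plus the entropy of $P^*_{\mathrm{do}(I_t)}$. The entropy cancels in differences, so $\bar\ell_t-\ell_t(D)$ and $\mathrm{err}_{I_t}(D_t)-\mathrm{err}_{I_t}(D)$ have the same expectation. This proves (3), and choosing the best $D$ gives (4). ∎

*Proof of Theorem 2.1(b).* The weight $W_t$ has the product form of Section 3, with

$$\phi_v(R)=\prod_{s<t:\ v\notin I_s}\widehat P\big(x^{(s)}_v\mid x^{(s)}_R\big)^\eta>0.$$

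We store only the local weights that (6) reads. There is at most one for each of its $O(\omega2^\omega n)$ summands, and each is updated with at most one table lookup per round. In any member of $\mathsf{EXT}_d(C)$, the last vertex of a largest clique of $G$ has at least $\omega-1$ parents, so $\omega\le d+1$. Theorems 3.1 and 3.2, proved in Appendix D, now give the claim. ∎

## C The Batch Guarantees

*Proof of Corollary 2.2.* Since $I_t$ has law $\mu$ and is independent of $D_t$, the left side of (3) equals $\mathbb E\,F(D_\sigma)-F(D)$. ∎

*Proof of Corollary 2.3.* Following BGSY, we bound the probability of choosing a wrong DAG. Every $D\ne G^*$ has $F(D)-F(G^*)\ge\mu_{\min}\Delta/2$. Corollary 2.2, applied with accuracy $\varepsilon\mu_{\min}\Delta/(4L)$, therefore gives $\Pr[D_\sigma\ne G^*]\le\varepsilon/(2L)$. The error on $I'$ is at most $\varepsilon/2$ when $D_\sigma=G^*$ and at most $L$ otherwise, so its mean is at most $\varepsilon$. ∎

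## D Weighted Counting and Sampling

### D.1 The Recurrence

For a block $A$, let $\mathcal O(A)$ be the set of orientations of the edges of $G$ with at least one end in $A$ such that:

- **(O1)** every edge between $N(A)$ and $A$ points into $A$;
- **(O2)** there is no directed cycle;
- **(O3)** the parents of each vertex of $A$ form a clique of $G$.

**Lemma D.1 (Deleting the source).** *Let $A$ be a block. If $v$ is a root of $A$, then each $B\in\mathrm{comp}(A\setminus\{v\})$ is a block. The following choices produce exactly the members of $\mathcal O(A)$, each once: pick a root $v$, direct the edges between $N(A)$ and $v$ towards $v$, and pick a member of $\mathcal O(B)$ for each $B\in\mathrm{comp}(A\setminus\{v\})$.*

*Proof.* If $v$ is a root, then $N(A)\cup\{v\}$ is a clique containing $N(B)$, so $B$ is a block. An edge with an end in $A$ either joins $N(A)$ to $v$ or meets exactly one $B$, so the choices orient each such edge once. The result satisfies (O1) and (O3), because $v$ has parent set $N(A)$ and both conditions hold for each $B$. No edge leaves any $B$ and none enters $N(A)$, so a directed cycle would lie inside a single $B$. Hence (O2) holds too.

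Conversely, take any member of $\mathcal O(A)$. By (O2), some $v\in A$ has no parent in $A$. We claim that

> $v$ is adjacent to every other vertex $u\in A\cup N(A)$ that has no parent in $A$.

Let $v=y_0,y_1,\dots,y_r=u$ be a shortest path in the connected graph $G[A\cup\{u\}]$, and suppose that $r\ge2$. Then $y_1\in A$, so $y_0\to y_1$. If $y_{j-1}\to y_j$ with $j<r$, then (O3) forces $y_j\to y_{j+1}$, because $y_{j-1}$ and $y_{j+1}$ are not adjacent. Thus $y_{r-1}\in A$ is a parent of $u$, a contradiction. This proves the claim.

By (O1), the claim applies to every $u\in N(A)$, so $v$ is a root and its parent set is $N(A)$. The claim also shows that $v$ is unique, since of two adjacent vertices of $A$ one is a parent of the other. Every edge between $N(A)\cup\{v\}$ and a component $B$ points into $B$, so the orientation restricts to a member of $\mathcal O(B)$. It therefore arises from exactly one set of choices. ∎

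### D.2 Counting

*Proof of Theorem 3.1.* For each block $A$, define

$$z(A)=\sum_{O\in\mathcal O(A)}\ \prod_{u\in A}\psi_u(\mathsf{Pa}_O(u)).$$

Lemma D.1 gives (6). If $A$ is a component of $G$, then $N(A)=\varnothing$ and $\mathcal O(A)$ is the set of AMOs of $G[A]$, so Observation A.2 gives (5).

For the running time, fix one AMO of $G$. Each vertex has at most $\omega-1$ parents, and each nonempty clique consists of its last vertex together with some of that vertex's parents. Hence $G$ has fewer than $\omega n$ edges and at most $2^{\omega-1}n$ nonempty cliques.

The pairs $(A,v)$ of a block and a root correspond bijectively to the pairs $(K,v)$ of a clique and one of its vertices. In one direction, $K=N(A)\cup\{v\}$. In the other, $A$ is the component of $G-(K\setminus\{v\})$ that contains $v$. So (6) has at most $\omega2^{\omega-1}n$ summands in all. The sets $B$ in the summand for $(K,v)$ are the components of $G-K$ that contain a neighbor of $v$.

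List the cliques by adding vertices in increasing order, and find the components of $G-K$ for each clique $K$. Both steps cost $O(\omega n)$ per clique. Each summand, with $A$ and the sets $B$ written as sorted lists, then takes $O(n)$ time to write down and to evaluate. One radix sort orders these lists by size and gives equal sets the same table address. The total time is $O(\omega2^\omega n^2)$. ∎

### D.3 Sampling

*Proof of Theorem 3.2.* Since $Z(C)>0$ and only positive summands are chosen, every call has $z(A)>0$. By Lemma D.1 and induction on $|A|$, Sample$(A)$ produces an orientation $O\in\mathcal O(A)$ of positive weight, with source $v$, with probability

$$\frac{\psi_v(N(A))\prod_Bz(B)}{z(A)}\ \prod_B\frac{\prod_{u\in B}\psi_u(\mathsf{Pa}_O(u))}{z(B)}=\frac{\prod_{u\in A}\psi_u(\mathsf{Pa}_O(u))}{z(A)}.$$

These probabilities sum to one. Multiplying over the components of $G$ gives $W(D)/Z(C)$.

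Each call scans the stored summands of its block, one per root. The initial calls scan $n$ roots in total. After $v$ is chosen, the new blocks $B$ are disjoint and each has $v\in N(B)$, so their roots are distinct neighbors of $v$. Every vertex is chosen once, so at most $n+2m$ roots are scanned. Writing the parent sets also takes time $O(n+m)$. ∎
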